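# The Width of the Dual Solution Set under Quadratic Transport Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

WGAN-QC regresses its discriminator on an optimal dual solution of the assignment problem between $n$ synthetic and $n$ real samples. These solutions form a polytope, so the regression targets depend on the solver. We determine how wide the polytope is. At every batch size and in every dimension, the expected range of the difference of two dual variables equals an expected effective resistance divided by $n+1$. For smooth distributions in $\mathbb R^d$, the average range has exact order $n^{-2/d}$ when $d\ge3$. In the plane it is asymptotic to an explicit constant times $\log n/n$. For every $d\ge2$, the expected $l_\infty$ diameter of the polytope is $n^{-2/d+o(1)}$. The previous bound, proved in a more general setting, was $(\log n/n)^{1/(2d)}$.

## 1. Introduction

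The Wasserstein GAN with quadratic transport cost (WGAN-QC) of Liu, Gu and Samaras [18] trains its discriminator in two steps. It solves the dual transport problem on a batch by linear programming, and then fits the discriminator to the solution $H^*$. The individual dual variables thus serve as training labels.

The batch does not determine these labels. With $n$ samples on each side, an optimal matching fixes only $n$ of the $2n$ dual variables in terms of the others. The remaining freedom is a polytope, known as the core of the assignment game [21]. Two exact solvers can therefore train the discriminator on different labels. We ask how different they can be.

The size of the core has been studied for markets with independent match values [14] or finitely many types [15]. For Euclidean costs, the closest work is by Ford [10]. When one marginal is an $n$-sample from a regular $d$-dimensional distribution and the other is arbitrary with bounded support, he bounds the expected $l_\infty$ diameter by $C(\log n/n)^{1/(2d)}$. For a grid he obtains the order of the mesh, $n^{-1/d}$, and shows that this exponent is optimal. González-Sanz, Mordant and Sheng [12] treat one continuous marginal, where the potential is unique. They bound its $L^1$ error by $n^{-1/2}$ for $d\le3$ and, up to logarithms, by $n^{-2/d}$ for $d\ge4$.

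We find the correct exponent for two random batches. The polytope is much thinner than on a grid. For $d=2,3$ it is also thinner than the sampling error $n^{-1/2}$, so comparing each solution with the population potential cannot reveal its size.

Several of our tools come from earlier work. Extreme dual solutions are marginal values of the assignment problem [17], and their tree structure is studied in [8, 19]. In a study of the mean matching cost between distinct planar distributions, Xu [23] represents that cost by a semi-discrete problem with Dirichlet masses. Lemma 3 is a distributional form of this representation, and we claim no novelty for it. We also use the linearization of [7] and the heat-kernel methods of [1, 3, 11].

We establish the following results.

- The expected width of the polytope in each pair of coordinates is given exactly by an effective resistance (Theorem 1).
- The average width obeys a bound with no dimension-dependent constant, assuming only a Lipschitz Brenier map (Theorem 2).
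- For smooth distributions, the average width has order $n^{-2/d}$ for $d\ge3$, and we find its leading constant for $d=2$ (Theorem 3).
- All optimal solutions lie uniformly within $n^{-2/d+o(1)}$ of one explicit function, up to additive constants. The exponent is optimal (Theorem 4).

All proofs are in the supplementary material.

## 2. Optimal Transport on a Batch

Let $x_1,\dots,x_n$ be i.i.d. synthetic samples with law $\nu$, where $n\ge2$. The real samples $y_1,\dots,y_n$ are either fixed, or i.i.d. with law $\mu$ and independent of the $x_j$. Both laws have finite second moments. We write $\nu_k$ for the empirical measure of $x_1,\dots,x_k$, and $\nu f=\int f\,d\nu$. The cost is $c(x,y)=\frac12|x-y|^2$. The factor $K$ of [18] would multiply all widths by $K$.

**Problem 1.** *Find $\phi,\psi\in\mathbb R^n$ solving*

$$\max_{\phi,\psi}\ \frac1n\sum_i\phi_i-\frac1n\sum_j\psi_j\qquad\text{s.t.}\quad \phi_i-\psi_j\le c(x_j,y_i)\quad\forall i,j.\tag{1}$$

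Let $\mathcal H$ be the set of solutions, and let $\sigma$ be an optimal matching. A feasible pair belongs to $\mathcal H$ exactly when

$$\phi_{\sigma(j)}-\psi_j=c(x_j,y_{\sigma(j)})\quad\forall j.\tag{2}$$

We define the *widths*

$$\Delta_{ik}=\max_{\mathcal H}(\phi_i-\phi_k)-\min_{\mathcal H}(\phi_i-\phi_k),\qquad \bar\Delta=\frac{1}{n(n-1)}\sum_{i\ne k}\Delta_{ik},\qquad \Delta_{\max}=\max_{i,k}\Delta_{ik}.$$

By Eq. (2), the label difference $\psi_j-\psi_l$ ranges over an interval of length $\Delta_{\sigma(j)\sigma(l)}$. WGAN-QC subtracts the mean of the $2n$ dual variables. The $l_\infty$ diameter of these centered solutions lies between $\Delta_{\max}/2$ and $\Delta_{\max}$.

## 3. The Width of the Solution Set

### 3.1. Extreme Solutions From Leaving One Sample Out

Put $m=n-1$. Let $V_i$ be the least total cost of matching $x_1,\dots,x_m$ to the real samples other than $y_i$. Then

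$$u(x)=\min_i\{c(x,y_i)+V_i\}\tag{3}$$

is the least total cost of the batch in which $x$ replaces $x_n$. The *cell* $C_i$ is the convex set on which $i$ attains this minimum, and its mass is $p_i=\nu(C_i)$. None of these objects depends on $x_n$.

**Lemma 1.** *The pair $\phi_i^\circ=-V_i$, $\psi_j^\circ=-u(x_j)$ belongs to $\mathcal H$. For every $j$, it maximizes $\psi_n-\psi_j$ over $\mathcal H$.*

It follows that the average width measures how much $u$ overfits the samples that define it.

**Lemma 2.** $\ \mathbb E\bar\Delta=2\,\mathbb E[(\nu_m-\nu)u]$.

We also need the law of the cell masses (compare [23]).

**Lemma 3.** *If $\nu$ has a density and the $y_i$ are fixed and distinct, then $(p_1,\dots,p_n)$ is uniform on the simplex.*

### 3.2. Width as Effective Resistance

Suppose $\nu$ has a smooth positive density $\rho$ on a convex body. For $q$ in the open simplex, let $C_i(q)$ be the closed cells of the optimal transport from $\nu$ to $\sum_iq_i\delta_{y_i}$. We make the real samples into an electrical network with conductances

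$$\kappa_{ik}(q)=\frac1{|y_i-y_k|}\int_{C_i(q)\cap C_k(q)}\rho\,dS,\tag{4}$$

where $dS$ is $(d-1)$-dimensional measure. Let $R_{ik}(q)$ be the effective resistance between $i$ and $k$.

**Theorem 1.** *For such $\nu$, any fixed distinct $y_1,\dots,y_n$, and $i\ne k$,*

$$\mathbb E\Delta_{ik}=\frac{\mathbb E R_{ik}(q)}{n+1},\tag{5}$$

*where $q$ is Dirichlet distributed with parameter $2$ at $i$ and $k$, and $1$ elsewhere.*

### 3.3. A Dimension-Free Bound

The next bound needs no density, so it applies to generators supported on low-dimensional sets. At the GAN equilibrium $\nu=\mu$, it holds with $\Lambda=1$.

**Theorem 2.** *Suppose $\mu=(\nabla\Phi)_\#\nu$, where $\Phi:\mathbb R^d\to\mathbb R$ is convex and $\nabla\Phi$ is $\Lambda$-Lipschitz. Then*

$$\mathbb E\bar\Delta\le5\Lambda\,\mathbb E W_2^2(\nu_{n-1},\nu).\tag{6}$$

## 4. Convergence Analysis

We now fix $d\ge2$ and let the batch size grow.

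**Assumption 1.** *The law $\nu$ has a smooth positive density $\rho$ on a convex body $\Omega$ with smooth boundary.*

**Assumption 2.** *We have $\mu=T_\#\nu$ with $T=\nabla\Phi$, where $\Phi$ is smooth on $\Omega$ and $A=\nabla^2\Phi$ satisfies $\lambda I\preceq A\preceq\Lambda I$ for some $\lambda>0$.*

Assumption 2 holds when $\mu=\nu$. Both assumptions hold for any two smooth positive densities on smooth uniformly convex bodies [5, 22]. The notation $\lesssim$ hides constants depending on $\Omega,\rho,\Phi$.

**Theorem 3.** *Under Assumptions 1 and 2, $n^{-2/d}\lesssim\mathbb E\bar\Delta\lesssim n^{-2/d}$ for $d\ge3$. For $d=2$,*

$$\lim_{n\to\infty}\frac{n}{\log n}\,\mathbb E\bar\Delta=\frac1{2\pi}\int_\Omega\sqrt{\det A(x)}\,dx.\tag{7}$$

To control all pairs at once, we need tail bounds. Put $z_i=T^{-1}y_i$. These points are i.i.d. with law $\nu$, and we write $\nu_n'$ for their empirical measure. We restrict the cells to $\Omega$ and set $z(x)=z_i$ on $C_i$, breaking ties by index. The first ingredient is an exact exponential identity.

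**Lemma 4.** *Conditionally on $z_1,\dots,z_n$, every bounded measurable $f$ satisfies*

$$\mathbb E\left[\frac{\exp\big(\sum_{j\le m}f(x_j)-\sum_{i\le n}f(z_i)\big)}{\big(\int e^{f(x)-f(z(x))}\,d\nu(x)\big)^{n}}\right]=\frac1{\nu e^f}.\tag{8}$$

The second ingredient is that all cells are small. Let $\delta=\max_i\max_{x\in C_i}|x-z_i|$.

**Lemma 5.** *For each $\varepsilon>0$, $\ \delta\le n^{-1/d+\varepsilon}$ with probability $1-O_\varepsilon(n^{-4})$.*

We next describe the function that all solutions approximate. Consider the form

$$\mathcal E(f,g)=\int\nabla f\cdot A^{-1}\nabla g\,d\nu\quad\text{on }H^1(\Omega).$$

Let $P_s$ be its heat semigroup on $L^2(\nu)$, with symmetric kernel $\Gamma_s$ relative to $\nu$. Set $\ell=\log n$, $r=\ell n^{-1/d}$ and $t=r^2$. For a finite signed measure $\zeta$, define

$$G(a,x)=\int_t^\infty(\Gamma_s(a,x)-1)\,ds,\qquad h_\zeta(x)=\int G(a,x)\,d\zeta(a).\tag{9}$$

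The population potential with its linear sampling correction is

$$D_n(x)=\Phi(x)-\tfrac12|x|^2+h_{\nu_n'-\nu_n}(x).$$

**Theorem 4.** *Under Assumptions 1 and 2, fix $\varepsilon>0$. For all large $n$, with probability at least $1-n^{-2}$, every $(\phi,\psi)\in\mathcal H$ satisfies*

$$\max_{j,l}\big|\psi_j-\psi_l-D_n(x_j)+D_n(x_l)\big|\le n^{-2/d+\varepsilon}.\tag{10}$$

*Moreover, $\mathbb E\Delta_{\max}=n^{-2/d+o(1)}$.*

## 5. Examples

**A Dirac distribution.** If all real samples coincide, every matching is optimal, and Eq. (2) gives $\Delta_{\max}=0$. The ambiguity therefore does not appear in the Dirac experiment of [18].

**The interval.** Let $\nu$ be uniform on $[0,1]$. The network is a path whose resistances are the gaps between the real samples. Theorem 1 gives $\mathbb E\Delta_{ik}=|y_i-y_k|/(n+1)$. If $\mu=\nu$, then $\mathbb E\bar\Delta=1/(3(n+1))$. This equals the expected squared Wasserstein distance between the batches [1].

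**The plane at equilibrium.** If $\mu=\nu$, Theorem 3 gives $\mathbb E\bar\Delta\sim|\Omega|\log n/(2\pi n)$, whatever the density. The expected squared distance between the batches has the same asymptotics [2, 3]. On average, a solver can thus change a label difference by about twice the optimal value of Problem 1.

**A grid.** Let both batches be the grid $\{1/k,\dots,1\}^d$, so that $n=k^d$. Take $\phi=\psi$ equal to $\pm\frac1{2k}$ times the first coordinate. Both choices are feasible and optimal, so $\Delta_{\max}\ge(1-1/k)\,n^{-1/d}$. Randomness is therefore essential in Theorem 4.

## 6. Conclusions and Future Work

The expected ambiguity of the WGAN-QC labels is an expected effective resistance divided by $n+1$. For smooth distributions, both its average and its maximum over pairs decay with exponent $2/d$.

Theorems 1 and 2 hold at every batch size. Theorems 3 and 4 concern fixed dimension and give no numerical guarantee for small batches of images. We have not determined the factor $n^{o(1)}$ in the diameter, or the effect of the solver's choice on a trained network.

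# Supplementary Material

## A. Proofs of Lemmas 1–3

Given $\phi$, call an edge $(x_j,y_k)$ *tight* if $k$ attains $\psi_j=\max_k\{\phi_k-c(x_j,y_k)\}$. By weak duality, an assignment using only tight edges has least cost among those that use each real sample the same number of times.

**Proof of Lemma 1.** Take an optimal plan and an optimal dual vector $\phi$ for transporting mass $1/m$ from each of $x_1,\dots,x_m$ to mass $1/n$ at each $y_i$. The plan uses only tight edges. A nonempty set $S$ of sources has mass greater than $|S|/n$, so it has at least $|S|+1$ tight neighbors. Hall's theorem gives:

$(*)$ For every $i$, there is a tight matching of $x_1,\dots,x_m$ that omits $y_i$.

Hence $V_i=\sum_{k\ne i}\phi_k-\sum_{j\le m}\psi_j$. Thus $\phi^\circ$ differs from $\phi$ by a constant and also satisfies $(*)$. If $x_n\in C_i$, adding $(x_n,y_i)$ to the matching that omits $y_i$ gives a tight perfect matching. So $(\phi^\circ,\psi^\circ)\in\mathcal H$.

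Now let $(\phi,\psi)\in\mathcal H$ be arbitrary. Weak duality for the batch with $x_j$ in place of $x_n$ gives

$$u(x_j)\ge\sum_i\phi_i-\sum_l\psi_l+\psi_n-\psi_j=u(x_n)+\psi_n-\psi_j.$$

Therefore $\psi_n-\psi_j\le\psi_n^\circ-\psi_j^\circ$. ∎

By Eq. (2), we also have $x_j\in C_{\sigma(j)}$ for every $j$ and every optimal $\sigma$.

**Proof of Lemma 2.** By Eq. (2), $\bar\Delta$ is twice the average of $\max_{\mathcal H}(\psi_j-\psi_l)$ over ordered pairs $j\ne l$. Exchangeability and Lemma 1 give $\mathbb E\bar\Delta=2\mathbb E[u(x_1)-u(x_n)]$. The function $u$ is symmetric in $x_1,\dots,x_m$ and independent of $x_n$. ∎

Neither proof uses the form of the cost.

**Proof of Lemma 3.** We use a counting argument of the kind found in [6]. Draw $N\ge m$ independent points from $\nu$. For each $m$-element subset $S$, let $\phi^S$ be the vector $\phi^\circ$ built from $S$.

By $(*)$, every point of $S$ has at least two tight edges for $\phi^S$. Almost surely every other point has exactly one, because it is independent of $\phi^S$ and ties lie on hyperplanes. Let $k(S)\in\mathbb N^n$ count these other points in each cell.

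For each $i$, property $(*)$ gives a tight assignment of all $N$ points with occupation numbers $k(S)+\mathbf 1-e_i$. The least cost with these occupation numbers is therefore $-\phi_i^S$ plus a term independent of $i$. So, given the $N$ points, $k(S)$ determines $\phi^S$ up to a constant. It then determines $S$ as the set of tied points.

Thus $S\mapsto k(S)$ is injective. There are $\binom Nm$ vectors in $\mathbb N^n$ with sum $N-m$, so it is a bijection onto them. By exchangeability, $k(\{1,\dots,m\})$ is uniform. Conditionally on the first $m$ points, it is multinomial with probabilities $p$. Hence, whenever $\sum k_i=N-m$,

$$\mathbb E\prod_ip_i^{k_i}=\frac{m!\prod_ik_i!}{N!}.$$

As $N$ varies, these are all the moments of the uniform law on the simplex. ∎

## B. Proof of Theorem 1

Almost surely $\sigma$ is unique, and $\sigma(n)=i$ exactly when $x_n\in C_i$. On this event, Lemma 1 and Eq. (2) give $\max_{\mathcal H}(\phi_i-\phi_k)=\phi_i^\circ-\phi_k^\circ$. The left side is symmetric in the synthetic samples, so

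$$\mathbb E\max_{\mathcal H}(\phi_i-\phi_k)=n\,\mathbb E\big[\mathbf 1_{\{x_n\in C_i\}}(\phi_i^\circ-\phi_k^\circ)\big]=n\,\mathbb E\big[p_i(\phi_i^\circ-\phi_k^\circ)\big].$$

Adding the same identity with $i$ and $k$ exchanged yields

$$\mathbb E\Delta_{ik}=n\,\mathbb E\big[(p_i-p_k)(\phi_i^\circ-\phi_k^\circ)\big].$$

We use the following standard fact about semi-discrete transport [16]. On dual vectors whose cells all have positive mass, taken modulo constants, the map to the cell masses is a $C^1$ diffeomorphism onto the open simplex. Its Jacobian is the graph Laplacian $L$ with conductances (4).

We may therefore regard $\phi_i^\circ-\phi_k^\circ$ as a function of $p$. It is bounded, since both cells meet the compact support of $\nu$. Its derivative in the direction $e_i-e_k$ is

$$(e_i-e_k)^\top L^+(e_i-e_k)=R_{ik}(p).$$

On each chord of the simplex in this direction, $p_ip_k$ vanishes at the endpoints and has derivative $p_k-p_i$. Lemma 3 and integration by parts give $\mathbb E\Delta_{ik}=n\,\mathbb E[p_ip_kR_{ik}(p)]$. The law of $q$ has density $n(n+1)p_ip_k$ relative to the uniform law, which proves Eq. (5). ∎

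## C. Proof of Theorem 2

Write $T=\nabla\Phi$ and $y_i=Tz_i$, with $z_i$ i.i.d. from $\nu$. Define

$$b(x,z)=\Phi(x)-\Phi(z)-Tz\cdot(x-z).$$

The difference $c(x,Tz)-b(x,z)$ is $\frac12|x|^2-\Phi(x)$ plus a function of $z$. Replacing $c$ by $b$ therefore preserves the widths, the optimal matchings and the cells. It subtracts $\Phi(x_j)-\frac12|x_j|^2$ from $\psi_j$. **From now on, $u$, $V_i$ and $\mathcal H$ refer to the cost $b$.**

If $x\in C_i$, then for every $x'$,

$$u(x')-u(x)\le b(x',z_i)-b(x,z_i)\le(Tx-Tz_i)\cdot(x'-x)+\tfrac\Lambda2|x'-x|^2.\tag{11}$$

Let $M_k=\mathbb EW_2^2(\nu_k,\nu)$. Convexity of $W_2^2(\cdot,\nu)$ gives $M_n\le M_m$. Choose $\sigma$ uniformly among the optimal matchings, so that the matched pairs are exchangeable. Since $b(x,z)\le\frac\Lambda2|x-z|^2$,

$$\mathbb E\,b(x_n,z_{\sigma(n)})\le\tfrac\Lambda2\,\mathbb EW_2^2(\nu_n,\nu_n')\le2\Lambda M_m.\tag{12}$$

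A convex function on $\mathbb R^d$ with $\Lambda$-Lipschitz gradient satisfies $|Tx-Tz|^2\le2\Lambda b(x,z)$. Hence $\mathbb E|Tx_n-Tz_{\sigma(n)}|^2\le4\Lambda^2M_m$.

Conditionally on $x_1,\dots,x_m$ and the $z_i$, couple $x_n\sim\nu$ optimally with $x'\sim\nu_m$. Eq. (11) and Cauchy–Schwarz give

$$\mathbb E(\nu_m-\nu)u=\mathbb E[u(x')-u(x_n)]\le2\Lambda M_m+\tfrac\Lambda2M_m.$$

Lemma 2 completes the proof. ∎

## D. Kernel Estimates

Assumptions 1 and 2 hold from here on, and $n$ is large. Norms are taken in $L^q(\nu)$, and derivatives of kernels act on the second variable. We write $P_s\zeta=\int\Gamma_s(a,\cdot)\,d\zeta(a)$.

We use two classical facts about smooth uniformly elliptic operators with conormal boundary conditions. First, for $0\le k\le3$,

$$|\nabla^k\Gamma_s(a,x)|\lesssim s^{-\frac{d+k}2}e^{-\frac{|a-x|^2}{Cs}}\quad(s\le1),\qquad|\nabla^k(\Gamma_s-1)|\lesssim e^{-s/C}\quad(s\ge1).\tag{13}$$

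See [9] for the first bound. The second follows from the first and the spectral gap. Second, for $d=2$, Weyl's law [13] states that

$$\lim_{s\to0}s\operatorname{tr}P_s=\frac1{4\pi}\int_\Omega\sqrt{\det A}\,dx.\tag{14}$$

The kernel $G$ is symmetric and has $\nu$-mean zero in each variable. For Lipschitz $f$,

$$\mathcal E(G(a,\cdot),f)=P_tf(a)-\nu f.\tag{15}$$

Put $\omega_a(x)=|a-x|+r$. Integrating Eq. (13) in $s$ gives $|G|\lesssim\ell r^{2-d}$, and $|\nabla^kG(a,\cdot)|\lesssim\omega_a^{2-d-k}$ for $k=1,2,3$. It also gives

$$|G(a,x)-G(a,z)|\lesssim|x-z|\,\big(\omega_a(x)^{1-d}+\omega_a(z)^{1-d}\big),\tag{16}$$

$$|G(a,x)-G(a,z)-\nabla G(a,x)\cdot(x-z)|\lesssim|x-z|^2\big(\omega_a(x)^{-d}+\omega_a(z)^{-d}\big).\tag{17}$$

To see this, estimate the same differences for $\Gamma_s$ with $s\le1$ before integrating. If $|x-z|\le\sqrt s$, use Taylor's formula and bound the Gaussian along the segment by a wider Gaussian at $x$. Otherwise, bound each term separately and use $1\le|x-z|/\sqrt s$. For $s\ge1$, Taylor's formula suffices.

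**Lemma 6.** *Let $\zeta$ be $\nu_n$, $\nu_n'$ or $\sum_ip_i\delta_{z_i}$. With probability $1-O(n^{-4})$,*

$$\|P_t\zeta-1\|_\infty+\|\nabla^2h_\zeta\|_\infty\lesssim\ell^{-1/2},\qquad\|\nabla h_\zeta\|_\infty\lesssim r,\tag{18}$$

*and, uniformly in $a\in\Omega$,*

$$(\nu+\zeta)\,\omega_a^{-d}\lesssim\ell,\qquad(\nu+\zeta)\,\omega_a^{2-2d}\lesssim\ell r^{2-d}.\tag{19}$$

*Proof.* By Lemma 3, we may write $p_i=\eta_i/\sum_k\eta_k$, with i.i.d. standard exponentials $\eta_i$ independent of the $z_i$. For the two empirical measures, take $\eta_i=1$.

At a fixed point, each entry of the functions in Eq. (18) has the form $\sum_i\eta_if(z_i)/\sum_i\eta_i$ with $\nu f=0$. For the first two functions, $\|f\|_\infty\lesssim r^{-d}$ and $\nu f^2\lesssim r^{-d}$. For the gradient, $\|f\|_\infty\lesssim r^{1-d}$ and $\nu f^2\lesssim\ell r^{2-d}$.

We have $\sum_i\eta_i\ge n/2$ outside an exponentially small event. Bernstein's inequality then bounds each entry by

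$$C\big(\sqrt{\ell\,\nu f^2/n}+\ell\|f\|_\infty/n\big),$$

with failure probability any prescribed negative power of $n$. Since $nr^d=\ell^d\ge\ell^2$, this gives Eq. (18) at a fixed point. All three functions have Lipschitz constant $O(r^{-d-1})$, so a net of polynomial size gives uniformity.

By Eq. (13), $\Gamma_t(z,\cdot)\nu$ puts at least half of its mass within distance $Cr$ of $z$. Hence

$$\zeta(B(a,s))\le2\int_{B(a,s+Cr)}P_t\zeta\,d\nu\lesssim(s+r)^d.$$

Summing over dyadic shells proves Eq. (19). ∎

## E. Proof of Theorem 3

**Upper bound.** We recall the usual estimate of $M_n$. Eq. (13) gives $W_2^2(\nu_n,(P_\tau\nu_n)\nu)\lesssim\tau$. The inequality $W_2(\nu,\nu')\le2\|\nu'-\nu\|_{\dot H^{-1}(\nu)}$ of [20] and an eigenfunction expansion give

$$\mathbb EW_2^2((P_\tau\nu_n)\nu,\nu)\lesssim\frac1n\int_{2\tau}^\infty(\operatorname{tr}P_s-1)\,ds.$$

Taking $\tau=n^{-2/d}$ shows that $M_n\lesssim\ell/n$ for $d=2$ and $M_n\lesssim n^{-2/d}$ for $d\ge3$.

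Put $v(x)=x-z(x)$. Since $b(x,z)\ge\frac\lambda2|x-z|^2$, Eq. (12) gives, for each $j$,

$$\mathbb E\|v\|_2^2=\mathbb E|x_j-z_{\sigma(j)}|^2\lesssim M_m.\tag{20}$$

The coupling in Section C, with $|Tx-Tz|\le\Lambda|x-z|$, now yields $\mathbb E\bar\Delta\lesssim M_m$.

**Lower bound for $d\ge3$.** Let $i=\sigma(n)$, and consider the slack

$$\chi=\min_{k\ne i}\{b(x_n,z_k)+V_k\}-u(x_n).$$

Lowering both $\phi_i^\circ$ and $\psi_n^\circ$ by $\chi$ preserves feasibility and Eq. (2). Thus $\Delta_{ik}\ge\chi$ for all $k\ne i$, and exchangeability gives $\mathbb E\bar\Delta\ge\mathbb E\chi$.

The function $b(\cdot,z_k)+V_k-b(\cdot,z_i)-V_i$ is affine and nonnegative on $C_i$. Its slope is at least $\lambda|z_i-z_k|$. Hence

$$\chi\ge\lambda\,\min_{k\ne i}|z_i-z_k|\cdot\operatorname{dist}(x_n,\partial C_i).$$

Put $r_0=n^{-1/d}$. For constants $L$ and $\eta$, we discard three events.

1. The event $|v(x_n)|>Lr_0$ has probability $O(L^{-2})$, by Eq. (20).
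2. The event $\min_{k\ne i}|z_i-z_k|<\eta r_0$ has probability $O(\eta^d)$, because $\sigma(n)$ is uniform given the real batch.
3. The event that $|v(x_n)|\le Lr_0$ and $\operatorname{dist}(x_n,\partial C_i)<\eta r_0$ has probability $O(\eta L^{d-1})$. Indeed, $x_n$ then lies in the inner $\eta r_0$-layer of one of the $n$ convex sets $C_k\cap B(z_k,Lr_0)$. These sets are independent of $x_n$, and each has perimeter $O((Lr_0)^{d-1})$.

Choose $L$ large and then $\eta$ small. With probability at least $1/2$, we obtain $\chi\ge\lambda\eta^2n^{-2/d}$.

**The constant for $d=2$.** Almost everywhere, $\nabla u=Tx-Tz(x)=Av+O(|v|^2)$. Applying Eq. (11) in both directions gives, in any dimension,

$$|u(x)-u(x')|\lesssim|x-x'|\big(|x-z_i|+|x'-z_k|+|x-x'|\big)\qquad(x\in C_i,\ x'\in C_k).\tag{21}$$

With $\tau=1/n$, decompose

$$(\nu_m-\nu)u=\nu_m(u-P_\tau u)+\nu_m(P_\tau u-P_tu)+\nu_m(P_tu-\nu u)=I_1+I_2+I_3.$$

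For $I_1$, let $F(x)=\frac1m\sum_{j\le m}|x-x_j|\Gamma_\tau(x_j,x)$. Independence and Eq. (13) give $\mathbb EF(x)^2\lesssim\tau+1/m$. Since $x_j\in C_{\sigma(j)}$, Eqs. (20) and (21) yield

$$\mathbb E|I_1|\lesssim\tau+\sqrt\tau\,\mathbb E|x_1-z_{\sigma(1)}|+\mathbb E\,\nu(|v|F)\lesssim\sqrt\ell/n.$$

Next, $I_2=\mathcal E(g,u)$ with $g=\int_\tau^t(P_s\nu_m-1)\,ds$. If $\beta_k$ are the positive eigenvalues of $\mathcal E$, then

$$\mathbb E\,\mathcal E(g,g)=\frac1m\sum_k\frac{(e^{-\beta_k\tau}-e^{-\beta_kt})^2}{\beta_k}\le\frac1m\int_\tau^t\operatorname{tr}P_s\,ds\lesssim\frac{\log\ell}n.$$

As $\mathbb E\,\mathcal E(u,u)\lesssim\ell/n$, we get $\mathbb E|I_2|\lesssim\sqrt{\ell\log\ell}/n$.

Finally, Eq. (15) gives $I_3=\mathcal E(h_{\nu_m},u)$. Using $x_n$ as the integration variable,

$$\mathbb EI_3=\mathbb E[\nabla h_{\nu_m}(x_n)\cdot\xi],\qquad\xi=A(x_n)^{-1}(Tx_n-Tz_{\sigma(n)}).$$

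Put $h=h_{\nu_n}$. Since $\|\nabla h-\nabla h_{\nu_m}\|_\infty\lesssim1/(nr)$, replacing $h_{\nu_m}$ by $h$ changes this expectation by $o(1/n)$. Taylor's formula gives

$$\nabla h(x_n)\cdot\xi=h(x_n)-h(z_{\sigma(n)})+O\big((\|\nabla h\|_\infty+\|\nabla^2h\|_\infty)\,|x_n-z_{\sigma(n)}|^2\big).$$

The expected remainder is $O(\sqrt\ell/n)$, by Lemma 6 and Eq. (20). On the exceptional event of that lemma we use the deterministic bound $O(r^{-2})$.

The function $h$ is symmetric in all $n$ synthetic samples. Averaging over the matched pairs therefore removes the matching:

$$\mathbb E[h(x_n)-h(z_{\sigma(n)})]=\mathbb E(\nu_n-\nu_n')h=\frac1n\int G(x,x)\,d\nu=\frac1n\int_t^\infty(\operatorname{tr}P_s-1)\,ds.$$

The middle equality holds because every term involving two independent samples has mean zero. Since $\log(1/t)\sim\ell$, Eq. (14) and Lemma 2 prove Eq. (7). ∎

## F. Proofs of Lemmas 4 and 5

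**Proof of Lemma 4.** Put $g=e^f/\nu e^f$, $\tilde\nu=g\nu$ and $\alpha_i=1/g(z_i)$. The random variable in Eq. (8) equals

$$\frac1{\nu e^f}\ \prod_{j\le m}g(x_j)\ \prod_i\alpha_i\ \Big(\sum_i\alpha_i\tilde\nu(C_i)\Big)^{-n}.$$

The factor $\prod_jg(x_j)$ changes the law of $x_1,\dots,x_m$ to $\tilde\nu^{\otimes m}$. The cells are functions of the samples alone. By Lemma 3 applied to $\tilde\nu$, the vector $(\tilde\nu(C_i))_i$ is uniform on the simplex under the new law.

For uniform $p$, we have $\mathbb E(\alpha\cdot p)^{-n}=\prod_i\alpha_i^{-1}$. This follows by integrating $e^{-\alpha\cdot s}$ over $\mathbb R_+^n$ along rays, and it proves Eq. (8). ∎

**Proof of Lemma 5.** Let $\zeta=\sum_ip_i\delta_{z_i}$, which is the law of $z(x)$ under $\nu$. We work on the event of Lemma 6 for $\zeta$. The rest of the argument is deterministic.

*Step 1: the displacement controls the potential.* Insert $A^{-1}\nabla u=v+O(|v|^2)$ into Eq. (15) and apply Eq. (17). This gives

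$$|P_tu(a)-\nu u+h_\zeta(a)|\lesssim\int\big(\omega_a(x)^{-d}+\omega_a(z(x))^{-d}\big)|v(x)|^2\,d\nu(x).$$

By Eq. (19), the kernel on the right has integral $O(\ell)$ in each variable. Schur's test bounds its operator norm on every $L^q$ by $O(\ell)$. Eq. (21) also gives $|u-P_tu|\lesssim|v|^2+P_t|v|^2+t$. Hence

$$\|u-\nu u+h_\zeta\|_q\lesssim\ell\,\big\||v|^2\big\|_q+t,\qquad1\le q\le\infty.\tag{22}$$

*Step 2: a short coupling.* The function $h_\zeta$ has zero conormal derivative and solves

$$-\operatorname{div}(\rho A^{-1}\nabla h_\zeta)=\rho\,(P_t\zeta-1).$$

So the flow of $A^{-1}\nabla h_\zeta/(1-s+sP_t\zeta)$, for $0\le s\le1$, carries $\nu$ to $(P_t\zeta)\nu$. By Eq. (18), it moves each point by $O(r)$. Glue it to the heat-kernel coupling of $(P_t\zeta)\nu$ and $\zeta$. We obtain $X\sim\nu$ and $Z\sim\zeta$ with $\mathbb E'|X-Z|^{2Q}\lesssim_Qt^Q$ for every fixed $Q$. Here $\mathbb E'$ integrates over this coupling only.

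*Step 3: the potential controls the displacement.* Define $\tilde V(z_i)=V_i-\nu u+h_\zeta(z_i)$ and $U=u-\nu u+h_\zeta+C_0t$. By the definition of $u$,

$$U(x)-\tilde V(z_i)\le b(x,z_i)+h_\zeta(x)-h_\zeta(z_i)+C_0t,$$

with equality when $z_i=z(x)$. Since $\|\nabla h_\zeta\|_\infty\lesssim r$, a large constant $C_0$ gives

$$U(x)-\tilde V(z(x))\ge\beta(x):=\tfrac\lambda4|v(x)|^2,\qquad U(X)-\tilde V(Z)\le\gamma:=C(|X-Z|^2+t).$$

Fix an odd integer $Q\ge3$. Both $z(x)$ and $Z$ have law $\zeta$, and $s\mapsto s^Q$ is increasing. Therefore

$$\mathbb E'(U(X)-\gamma)^Q\le\zeta\tilde V^Q\le\nu(U-\beta)^Q.$$

Subtract these quantities from $\nu U^Q$. Using $s^Q-(s-\beta)^Q\ge2^{1-Q}\beta^Q$ and the mean value theorem, we find

$$2^{1-Q}\,\nu\beta^Q\le Q\,\mathbb E'\big[\gamma\,(|U(X)|+\gamma)^{Q-1}\big].$$

Put $B=\||v|^2\|_Q$. Hölder's inequality, Step 2 and Eq. (22) give $B^Q\lesssim_Qt\,(\ell B+t)^{Q-1}$. Considering $B\le t$ and $B>t$ separately, we conclude that

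$$B\lesssim_Q\ell^{Q-1}t.\tag{23}$$

*Step 4: from moments to the maximum.* We use monotonicity, as in [4]. Choose $x_0\in C_i$ with $|x_0-z_i|=\delta$. At the midpoint $x$ of $x_0$ and $z_i$, strong convexity gives

$$(x-x_0)\cdot(Tz_i-Tx)\ge\lambda\delta^2/4.$$

The left side remains at least $\lambda\delta^2/8$ at all $x\in\Omega$ within distance $c_0\delta$ of the midpoint, for a small constant $c_0$. By convexity of $\Omega$, these points have $\nu$-measure $\gtrsim\delta^d$.

Adding the inequalities that define the cells of $x$ and $x_0$ gives $(x-x_0)\cdot(Tz(x)-Tz_i)\ge0$. Thus $(x-x_0)\cdot(Tz(x)-Tx)\ge\lambda\delta^2/8$, and $|v(x)|\gtrsim\delta$ at all these points. Hence $\delta^{2Q+d}\lesssim B^Q$. Eq. (23), with $Q$ large in terms of $\varepsilon$, proves the lemma. ∎

## G. Proof of Theorem 4

Keep $\zeta=\sum_ip_i\delta_{z_i}$, and put $\hat h=h_{\nu_n'-\nu_n}$. For the cost $b$, we must prove Eq. (10) with $\hat h$ in place of $D_n$. We work on the events of Lemmas 5 and 6.

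Eq. (22) with $q=\infty$ gives

$$|\psi_j^\circ+\nu u-h_\zeta(x_j)|\lesssim\ell\delta^2+t\quad\forall j.\tag{24}$$

The measure $\zeta$ depends on which sample was left out. We use Lemma 4 to replace $h_\zeta$ by $\hat h$, which does not.

Let $\theta=c_1r^{d-2}/\ell$, where the constant $c_1$ is small enough that $\theta|G|\le1$. Consider the $2n$ functions $f=\pm\theta G(z_k,\cdot)$. Each is determined by the real batch and has $\nu f=0$, so the right side of Eq. (8) is at most $1$. By Markov's inequality, with probability at least $1-2n^{-4}$, all $2n$ random variables in Eq. (8) are at most $n^5$.

Write $d_f(x)=f(x)-f(z(x))$. Taking logarithms, and using $|f(x_n)|\le1$ and $e^s\le1+s+2s^2$ for $|s|\le2$, we get

$$(\nu_n-\nu_n')f\le\nu d_f+2\nu d_f^2+\frac{5\ell+1}n.$$

Here $(\nu_n-\nu_n')f=\mp\theta\hat h(z_k)$ and $\nu d_f=\mp\theta h_\zeta(z_k)$. Eqs. (16) and (19) give $\nu d_f^2\lesssim\theta^2\delta^2\ell r^{2-d}$. Using both signs and $nr^d\ge\ell^2$,

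$$\max_k|h_\zeta(z_k)-\hat h(z_k)|\lesssim\theta\delta^2\ell r^{2-d}+\frac\ell{n\theta}\lesssim\delta^2+t.$$

Each $x_j$ lies within $\delta$ of $z_{\sigma(j)}$, and $h_\zeta-\hat h$ is $O(r)$-Lipschitz. The same bound therefore holds at the $x_j$. Combine it with Eq. (24), and apply Lemma 5 with $\varepsilon/4$. With probability $1-O(n^{-4})$,

$$\max_{j,l}|\psi_j^\circ-\psi_l^\circ-\hat h(x_j)+\hat h(x_l)|\le n^{-2/d+\varepsilon}.\tag{25}$$

Let $\psi^{(j)}$ be the solution of Lemma 1 obtained by leaving out $x_j$. The function $\hat h$ is symmetric in the synthetic samples. By a union bound, Eq. (25) holds for all $n$ solutions $\psi^{(j)}$ with probability $1-O(n^{-3})$. On this event, Lemma 1 shows that every $(\phi,\psi)\in\mathcal H$ satisfies

$$\psi_j-\psi_l\le\psi_j^{(j)}-\psi_l^{(j)}\le\hat h(x_j)-\hat h(x_l)+n^{-2/d+\varepsilon}.$$

Exchanging $j$ and $l$ proves Eq. (10).

In particular, $\Delta_{\max}\le2n^{-2/d+\varepsilon}$ with probability at least $1-n^{-2}$. Since the cost is bounded, $\Delta_{\max}\lesssim1$ always. Hence $\mathbb E\Delta_{\max}\lesssim_\varepsilon n^{-2/d+\varepsilon}$. Theorem 3 gives the lower bound $\mathbb E\Delta_{\max}\ge\mathbb E\bar\Delta\gtrsim n^{-2/d}$. ∎
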